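# Limits of Efficient Exploration for Markov Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse correlated equilibria (CCE) are the standard target for learning in general-sum Markov games. With $S$ states and $A$ actions per player, a history-dependent $\varepsilon$-CCE can be learned online from $\widetilde O(SA/\varepsilon^2)$ episodes, up to polynomial factors in the horizon. However, the known guarantees for a *Markov* $\varepsilon$-CCE are larger by a factor of $S$. We show that this factor is an unavoidable cost of exploration. First, we prove that every online algorithm needs $\widetilde\Omega(S^2A/\varepsilon^2)$ episodes, already with logarithmic horizon and polylogarithmically many players. This matches the known upper bound. It also separates Markov from history-dependent equilibria, and online access from a generative model. We then give *Explore-and-Settle Mirror Descent* (ESMD), whose sample complexity is nearly linear in $S$ for every fixed horizon $H$. Its overhead is $\varepsilon^{-O(H)}$, and we show that every algorithm subquadratic in $S$ must pay $\varepsilon^{-\Omega(H)}$. The design of ESMD resembles the separation between a learner and an explorer that Nan, Li, Kroer and Lin (2026) use for preference games.

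## 1 Introduction

Multi-agent reinforcement learning is commonly modeled by Markov games (Shapley, 1953; Littman, 1994). With $m$ players there are $A^m$ joint actions, so estimating the game is expensive. V-learning avoids this cost by running a bandit algorithm for each player at each state (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). It finds an $\varepsilon$-CCE in $\widetilde O(H^5SA/\varepsilon^2)$ episodes. Its output is not Markov, because the players must carry a shared index from one step to the next.

Markov equilibria are the more natural object, but their sample complexity is less well understood. Daskalakis et al. (2023) gave the first online algorithm that avoids the factor $A^m$, with a bound of order $S^3A/\varepsilon^3$. Cui et al. (2023) and Wang et al. (2023) improved this to $S^2A/\varepsilon^2$. With a generative model, a linear dependence on $S$ suffices (Li et al., 2022). To our knowledge, the remaining gap has stayed open:

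*Can a Markov CCE be learned online, without the factor $A^m$, from a number of episodes that is linear in $S$?*

The difficulty lies in exploration. Nan et al. (2026) observe, for one-step preference games, that equilibrium learning couples optimization with coverage. The iterates of a mirror-descent learner decide what is observed, and they may reach the informative responses with exponentially small probability. Their remedy is to keep the learner conservative and to add an explorer whose only task is coverage. They also note that their method must draw fresh samples as its policies move.

Optimization and coverage are also coupled in Markov games. For the lower bound, we hide a key at a state that ordinary play almost never reaches. An explorer can get there only after solving a fresh optimization problem, and each key unlocks the next problem. Markov equilibrium then forces the learner through about $S$ such stages. For the upper bound, we let most runs of mirror descent serve only as explorers, and keep a run only if its successor states were already solved.

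**Contributions.**

1. We prove that learning a Markov $\varepsilon$-CCE online takes $\widetilde\Omega(S^2A/\varepsilon^2)$ episodes (Theorem 3.1). The bound holds for centralized algorithms with unlimited computation. It answers the question negatively and determines the minimax dependence on $S$, $A$ and $\varepsilon$ up to logarithms.
2. We give an algorithm that is nearly linear in $S$ for each fixed horizon (Theorem 4.1). When $A$ and $1/\varepsilon$ are at most polynomial in $S$, the two results show that the quadratic cost sets in at horizon $\Theta(\log S/\log(1/\varepsilon))$.

**Related work.** The table lists the closest bounds we know, omitting polynomial factors in $H$ and logarithms.

| Result | Access | Output | Samples |
|---|---|---|---|
| Jin et al. (2021); Song et al. (2022) | online | history-dependent | $SA/\varepsilon^2$ |
| Li et al. (2022) | generative | Markov | $mSA/\varepsilon^2$ |
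| Daskalakis et al. (2023) | online | Markov | $S^3A/\varepsilon^3$ |
| Cui et al. (2023); Wang et al. (2023) | online | Markov | $S^2A/\varepsilon^2$ |
| Theorem 3.1 (lower bound) | online | Markov | $S^2A/\varepsilon^2$ |
| Theorem 4.1 | online | Markov | $(2H^2/\varepsilon)^{H-1}SA/\varepsilon^2$ |

The lower bounds inherited from single-agent learning (Domingues et al., 2021) are linear in $S$. The algorithms of Cui et al. and Wang et al. solve the game again each time their coverage improves, which can happen $\widetilde O(SH)$ times. Our theorem shows that the resulting factor $S$ cannot be removed. Appendix A discusses other work and the origins of our techniques.

## 2 Preliminaries and technical background

**Markov games.** A game has $m$ players, $S$ states, $A\ge2$ actions per player, horizon $H$ and an initial state $s_1$. At step $h$ in state $s$, a joint action $a$ gives player $i$ the reward $r_{i,h}(s,a)\in[0,1]$. The next state is drawn from $P_h(\cdot\mid s,a)$.

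A *Markov policy* $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ over joint actions for every pair $(h,s)$. Actions may be correlated within a step, and each step uses fresh randomness. Let $V^\pi_{i,h}(s)$ be player $i$'s expected reward from $(h,s)$ onward. Let $V^{\dagger}_{i,h}(s)$ be her optimal value when the other players follow their marginal $\pi_{-i}$. Then $\pi$ is a *Markov $\varepsilon$-CCE* if

$$
V^{\dagger}_{i,1}(s_1)-V^\pi_{i,1}(s_1)\le\varepsilon\qquad\text{for every player } i.
$$

Markov $\varepsilon$-Nash equilibria are a special case.

**Online exploration.** The rewards and transitions are unknown. Each episode starts at $s_1$. The algorithm chooses all players' actions, possibly at random and as a function of everything it has seen. It observes the states and all players' rewards, and at the end it outputs a Markov policy.

We use the following published upper bound only for comparison. Here $\widetilde O$ hides polylogarithmic factors in all parameters.

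**Theorem 2.1** (Cui et al., 2023). *There is an online algorithm that outputs a Markov $\varepsilon$-CCE with probability at least $1-\delta$ after $\widetilde O(H^6S^2A/\varepsilon^2)$ episodes.*

## 3 Quadratic sample complexity is necessary

### 3.1 The lower bound

Throughout, let $Z:=SA/\varepsilon$ and $k:=\lceil100\ln Z\rceil$.

**Theorem 3.1.** *Suppose that $A\ge2$, $S\ge6k$, $0<\varepsilon\le(32k)^{-10}$ and $H\ge90\ln Z/\ln(1/\varepsilon)$. There is a family of games with $S$ states, $A$ actions per player, horizon $H$ and at most $Hk$ players with the following property. For every algorithm that uses at most*

$$
10^{-7}\,\frac{S^2A}{k^6\,\varepsilon^2}
$$

*episodes, there is a game in the family on which it outputs a Markov $\varepsilon$-CCE with probability at most $\varepsilon$.*

A logarithmic horizon always meets the hypothesis. If $S$ and $A$ are polynomial in $1/\varepsilon$, a constant horizon and $O(\log(1/\varepsilon))$ players suffice.

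**Corollary 3.2.** *Under these hypotheses and with $H$ polylogarithmic in $Z$, the minimax number of episodes is $\widetilde\Theta(S^2A/\varepsilon^2)$. Moreover, for no $\alpha>0$ is there an algorithm that learns a Markov $\varepsilon$-CCE in every game, with probability $1/2$, from $S^{2-\alpha}\,\mathrm{poly}(m,H,A,1/\varepsilon)$ episodes.*

The first claim combines Theorems 2.1 and 3.1. For the second, take $A=2$, $\varepsilon=(\ln S)^{-11}$ and the smallest admissible $H$, and let $S\to\infty$.

### 3.2 The hard games

The games contain $J\approx S/k$ secret keys and have three parts.

- A *chain* hides each key at its far end. Players along the chain profit from copying the players after them. If every state of the chain is visited often enough, equilibrium carries the key to the front.
- A *search tree* finds a key that is played at the front of its chain while the next key is not. It rewards a password team for playing that key.
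- At each of $J$ *gates*, the password opens a noisy puzzle. Solving it sends play deep into the next chain.

We now give the formal definition. Set

$$
B:=\lfloor\varepsilon^{-1/10}\rfloor,\quad L:=\lceil\log_BZ\rceil,\quad D:=3L,\quad J:=\Big\lfloor \frac{S}{6k}\Big\rfloor,\quad \Delta:=32k^2\varepsilon .
$$

**Players.** There are $4L+3$ teams of $k$ players each: a password team, a solver team, router teams $\mathsf T_0,\dots,\mathsf T_{L-1}$ and relay teams $\mathsf R_0,\dots,\mathsf R_D$. Teams are only labels, and each player has her own reward. The solver team plays a vector in $[A]^k$. For every other team, action $1$ is read as $+1$ and the remaining actions as $-1$. For $a\in\{\pm1\}^k$, let

$$
f(a):=\frac13+\frac1{6k}\sum_{i=1}^ka_i\in\Big[\frac16,\frac12\Big].
$$

**Secrets.** There are keys $\kappa_0,\dots,\kappa_J\in\{\pm1\}^k$. The first $\lfloor k/2\rfloor$ coordinates of $\kappa_j$ encode $j$ in binary, so the keys are distinct. The other coordinates are secret for $j\ge1$, and $\kappa_0$ is fixed and public. For all $u,j\in[J]$ there is a secret solution $\sigma_{u,j}\in[A]^k$.

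**Tree.** Take the first $J+1$ leaves of the complete $B$-ary tree of depth $L$, numbered $0,\dots,J$, together with their ancestors. The lowest common ancestor of leaves $j-1$ and $j$ *owns* the index $j$. Thus a node with children $0,\dots,t$ owns indices $j_1<\dots<j_t$, where $j_c$ is the leftmost leaf below child $c$. At every node we put $j_0:=0$.

**States.** Each state has one active step. If it is entered earlier, play waits there with zero rewards. Unlisted rewards are zero, and unassigned probability goes to an absorbing sink.

1. *Start* (step $1$). Play moves to a uniformly random gate $g_u$, $u\in[J]$.

2. *Gate $g_u$* (step $2$). The password team plays $b$ and the solver team plays $z$. Puzzle $j\in[J]$ is *open* if $b=\kappa_{j-1}$. Let $\chi_i=1$ if some puzzle $j$ is open and $z_i=\sigma_{u,j,i}$, and let $\chi_i=0$ otherwise. Play moves:
   - to the root with probability $f(b)$;
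   - to each $o_{i,\pm}$, $i\in[k]$, with probability $(1\pm\Delta\chi_i)/(8k)$;
   - if puzzle $j$ is open and $z=\sigma_{u,j}$, to each $y_{j,d}$ with $2\le d\le D$, with probability $1/B$.

3. *Outcome $o_{i,\pm}$* (step $3$). Solver $i$ receives $\pm1$.

4. *Internal node of depth $\ell$* (step $3+\ell$). Team $\mathsf T_\ell$ plays $a$, and its player $i$ receives $\kappa_{0,i}f(a)/(2B^2)$. For each owned index $j$, play moves to $y_{j,0}$ with probability $f(a)/B^2$. If $a=\kappa_{j_c}$ for some $c\in\{0,\dots,t\}$, play moves to child $c$ with probability $1-1/B$.

5. *Leaf $j$* (step $L+3$). Password player $i$ receives $\kappa_{j,i}$.

6. *Check state $y_{j,0}$* (step $L+3$). Write $j=j_c$ in the list of its owner. Team $\mathsf R_0$ plays $a$, and play moves to $y_{j,1}$ with probability $f(a)/B$. If $a=\kappa_j$, then in addition:
   - player $i$ of the owner's router team receives $(\kappa_{j_c,i}-\kappa_{j_{c-1},i})/2$;
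   - play moves to each $y_{j_{c'},d}$ with $1\le c'\le c$ and $2\le d\le D$, with probability $1/B^2$.

7. *Relay state $y_{j,d}$*, $1\le d\le D$ (step $L+3+d$). Team $\mathsf R_d$ plays $a$, and player $i$ of $\mathsf R_{d-1}$ receives $a_i$. If $d<D$, play moves to $y_{j,d+1}$ with probability $f(a)/B$. If $d=D$, player $i$ of $\mathsf R_D$ receives $\kappa_{j,i}a_i$.

These *signed* rewards lie in $[-1,1]$. The actual game replaces every reward $r$, including the zeros, by $(1+r)/2$. Hence in a Markov $\varepsilon$-CCE, no deviation gains more than $2\varepsilon$ in signed reward.

**Discussion.** Suppose the search ends at a leaf $j<J$. Then equilibrium play at the gates solves puzzle $j+1$ and covers chain $j+1$. This forces $\kappa_{j+1}$ to be played, so the search could not have ended at $j$. Every Markov equilibrium therefore contains the last key.

The learner, however, can find the keys only one at a time. Solving a puzzle takes about $A/\Delta^2$ visits to the same gate. Gates are drawn at random, so each of the $J$ keys costs about $JA/\Delta^2$ episodes. The proof is in Appendix B.

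The Markov property enters at the relay states. A history-dependent policy could play correctly when a chain is entered from a gate, and ignore the key when the chain is entered from the front. A Markov policy must treat both arrivals alike.

## 4 Explore-and-Settle Mirror Descent (ESMD) and sample efficiency

### 4.1 The algorithm

The hard games need chains that are long enough to hide the keys. We now show that when the horizon is too short for this, the quadratic cost can be avoided in every game.

Our division of labor resembles that of Nan et al. (2026): exploration is optimistic, while the policy that is kept is chosen conservatively. Each pair $(h,s)$ is either *unsettled* or *settled*. At an unsettled pair, each player runs EXP3.P, a bandit form of entropic mirror descent, in blocks of $n$ visits.

*(i) Optimistic exploration.* Unsettled successors are given the largest possible value, so the players are drawn toward deviations that reach them.

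*(ii) Conservative exploitation.* A block becomes part of the output only if it rarely reached an unsettled successor. Otherwise it is discarded. Its only role was then that of an explorer, carrying episodes to the states that needed them.

> **Algorithm 1: ESMD**
>
> **Input:** block length $n$, threshold $\gamma$.
>
> **Initialize** every $(h,s)$ with $h\le H$ as unsettled, with $\overline V_{i,h}(s)=H-h+1$. Pairs $(H+1,s)$ are settled, with value $0$.
>
> **While** $(1,s_1)$ is unsettled, play a full episode. At step $h$ in state $s$:
>
> 1. If $(h,s)$ is settled, draw the joint action from $\pi_h(\cdot\mid s)$.
> 2. Otherwise, each player draws her action independently from her EXP3.P instance at $(h,s)$. After observing $s'$, player $i$ forms the target $r_{i,h}+\overline V_{i,h+1}(s')$ and gives it, divided by $H$, to her instance. The visit is *exploratory* if $(h+1,s')$ is unsettled.
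> 3. If this visit completes a block with at most $\gamma n$ exploratory visits, settle $(h,s)$. Set $\pi_h(\cdot\mid s)$ to the average of the block's $n$ product distributions, and $\overline V_{i,h}(s)$ to the average of player $i$'s $n$ targets.
> 4. If it completes a block with more than $\gamma n$ exploratory visits, discard the block and restart all instances at $(h,s)$.
>
> **Output** $\pi$, defined arbitrarily at unsettled pairs.

### 4.2 Sample efficiency guarantee of ESMD

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$, and set*

$$
\gamma=\frac{\varepsilon}{2H^2},\qquad \iota=\ln\frac{12\,mSA}{\delta\,\gamma^{H-1}},\qquad n=\Big\lceil\frac{42^2H^4A\iota}{\varepsilon^2}\Big\rceil .
$$

*Then ESMD stops after at most*

$$
\frac{2nS}{\gamma^{H-1}}=\widetilde O\left(\frac{H^5SA}{\varepsilon^2}\Big(\frac{2H^2}{\varepsilon}\Big)^{H-1}\right)
$$

*episodes. With probability at least $1-\delta$, its output is a Markov $\varepsilon$-CCE.*

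The exponent of $1/\varepsilon$ grows linearly with $H$. This growth is necessary.

**Corollary 4.2.** *Fix $\alpha>0$ and $H>100$. Suppose an algorithm learns a Markov $\varepsilon$-CCE with probability $1/2$ in every game of horizon $H$, using $S^{2-\alpha}\varepsilon^{-\psi}\,\mathrm{poly}(m,A)$ episodes. Then $\psi\ge\alpha(H/100-1)$.*

Both results are proved in Appendix C.

**Discussion.** Let $\varepsilon\le(32k)^{-10}$. If $H\le\ln S/(4\ln(1/\varepsilon))$, then $2H^2\le1/\varepsilon$ and the overhead $(2H^2/\varepsilon)^{H-1}$ is at most $\sqrt S$. ESMD then uses $\widetilde O(S^{3/2}A/\varepsilon^2)$ episodes. If $H\ge90\ln Z/\ln(1/\varepsilon)$, every algorithm needs $\widetilde\Omega(S^2A/\varepsilon^2)$. These two horizons differ by a constant factor when $A$ and $1/\varepsilon$ are at most polynomial in $S$.

## 5 Conclusion

Learning a Markov CCE online costs $\widetilde\Theta(S^2A/\varepsilon^2)$ episodes in the worst case, up to polynomial factors in the horizon. The extra factor $S$ arises because optimization and exploration can be forced to alternate about $S$ times. For short horizons, separating explorer blocks from learner blocks avoids this cost.

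We have not optimized the logarithmic factors or the polynomial dependence on $H$. Our hard games use at least logarithmically many players, and we leave the case of a constant number of players open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- Q. Cui, K. Zhang and S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. *COLT*, 2023.
- C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
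- O. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- D. Foster, N. Golowich and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- G. Li, Y. Chi, Y. Wei and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- M. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*, 1994.
- W. Mao and T. Başar. Provably efficient reinforcement learning in decentralized general-sum Markov games. *Dyn. Games Appl.*, 2023.
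- T. Nan, X. Li, C. Kroer and T. Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- Z. Song, S. Mei and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- Y. Wang, Q. Liu, Y. Bai and C. Jin. Breaking the curse of multiagency: provably efficient decentralized multi-agent RL with function approximation. *COLT*, 2023.

# Appendices

## A Further related work

**Hardness in Markov games.** Computing a *stationary* Markov CCE of a discounted game is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Those reductions pass information between states through continuation values, and our relay states use the same device. Foster et al. (2023) prove hardness for independent no-regret learning and for sparse equilibria. Our result is statistical and concerns nonstationary Markov CCE, which are learnable with polynomially many samples.

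**Lower-bound techniques.** Placing the decisive information where self-play rarely goes is also a feature of the hard instance of Nan et al. (2026), which defeats one particular algorithm. Each coordinate of our puzzles is the biased-arm instance of Auer et al. (2002). Releasing secrets on a fixed schedule and coupling with the real run is a standard argument for sequential lower bounds, in the spirit of Nemirovski (1994).

**Algorithmic techniques.** Optimistic values at unknown states come from R-max (Brafman and Tennenholtz, 2002), which builds on Kearns and Singh (2002). The bandit learners at each state come from V-learning. Averaging their iterates into a Markov policy appears in Daskalakis et al. (2023) and Li et al. (2022). What ESMD adds is a local acceptance test, after which a state is never solved again.

## B Proof of the lower bound

### B.1 Problem setup

The hypotheses of Theorem 3.1 give

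$$
k\ge100,\qquad 32k\le B\le Z,\qquad \varepsilon\le B^{-10},\qquad L+2\le D\le k,\qquad \varepsilon\le\Delta\le B^{-8}. \tag{1}
$$

The listed transition probabilities sum to at most one. The sums are at most $\frac12+\frac14+\frac DB$ at a gate, $\frac1{2B}+1-\frac1B$ at an internal node, and $\frac1{2B}+\frac DB$ at a check state. The tree exists because $J+1\le S\le B^L$. The number of states is at most

$$
2+J+2k+(L+1)(J+1)+J(D+1)\le6Jk\le S .
$$

The last active step is $4L+3$. Since $B\ge\varepsilon^{-1/20}$, we have $4L+3\le7+80\ln Z/\ln(1/\varepsilon)\le H$. Hence $m=(4L+3)k\le Hk$. We pad the game with unreachable states and with steps in the sink.

For a Markov policy $\pi$, let $\mu(s)$ be the probability of being in $s$ at its active step, and let $\pi(\cdot\mid s)$ be the policy at that step. Let $p_j$ be the probability under $\pi(\cdot\mid y_{j,0})$ that team $\mathsf R_0$ plays $\kappa_j$. Finally, set

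$$
n_0:=\lfloor A/\Delta^2\rfloor,\qquad M:=\lfloor n_0J/6\rfloor,\qquad N:=JM .
$$

By (1), $n_0\ge k$ and $N\le J^2n_0\le Z^2$.

### B.2 Proof of Theorem 3.1

**Proof strategy.** The proof has a deterministic part and a probabilistic part. The first shows that every equilibrium contains the last key. The second shows that this key stays hidden for $N$ episodes.

**Proposition B.1.** *For every choice of secrets, every Markov $\varepsilon$-CCE has $p_J\ge3/4$.*

**Proposition B.2.** *Draw all secrets independently and uniformly. For any algorithm that uses at most $N$ episodes, the output has $p_J\ge3/4$ with probability at most $2/Z$.*

*Proof of Theorem 3.1.* Each floor loses at most a factor of two, so

$$
N\ge\frac{J^2n_0}{12}\ge\frac1{12}\cdot\frac{S^2}{144k^2}\cdot\frac{A}{2048k^4\varepsilon^2}\ge10^{-7}\frac{S^2A}{k^6\varepsilon^2}.
$$

By the two propositions, an algorithm within this budget succeeds with probability at most $2/Z\le\varepsilon$ on average over the secrets. The same bound then holds for some fixed choice of secrets. ∎

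### B.3 Every Markov equilibrium contains the last key

Fix the secrets and a Markov $\varepsilon$-CCE $\pi$. All values in this subsection refer to signed rewards.

In a CCE, a player's gain from correlation at one state can offset her mistakes at another. The next lemma shows that this cannot happen outside the solver team. For player $i$ of such a team, define a weight $w_i(s)$ at each state $s$ where her team acts.

- At a gate, $w_i(g_u)$ is password player $i$'s expected reward starting from the root.
- At an internal node $x$ that owns $j_1,\dots,j_t$,
$$
w_i(x):=\frac1{2B^2}\Big(\kappa_{0,i}+\sum_{c=1}^tp_{j_c}\,(\kappa_{j_c,i}-\kappa_{j_{c-1},i})\Big).
$$
- For $0\le d<D$, $w_i(y_{j,d}):=\mathbb E[a_i]/B$, where $a$ is the play of $\mathsf R_{d+1}$ at $y_{j,d+1}$.
- At the end of a chain, $w_i(y_{j,D}):=6k\,\kappa_{j,i}$.

**Lemma B.3.** *Let $X$ be a set of states at which a team other than the solver team acts. Let $i\in[k]$ and $\xi\in\{\pm1\}$. Writing $a$ for that team's play, we have*

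$$
\sum_{s\in X}\mu(s)\,\xi\,w_i(s)\,\pi(a_i\ne\xi\mid s)\le6k\varepsilon .
$$

*Proof.* We claim that the player's value has the form

$$
C+\sum_s\mu(s)\,w_i(s)\,\mathbb E_{\pi(\cdot\mid s)}f(a), \tag{2}
$$

where the sum is over the states at which her team acts, and $C$, $\mu(s)$ and $w_i(s)$ do not depend on her own policy. Each team acts at a single step, so this holds for $\mu(s)$. We check the four cases.

- A password player is paid only at leaves. These are reached only through the root, which is entered with probability $f(b)$.
- A router is paid at the nodes where she acts and at the check states of their owned indices. Each check state is entered only from its owner, with probability $f(a)/B^2$.
- A player of $\mathsf R_d$ with $d<D$ is paid only at the states $y_{j,d+1}$. These are entered from $y_{j,d}$ with probability $f(a)/B$. For $d=0$ there is no other entry. For $d\ge1$, all other entries occur before she acts and contribute to $C$.
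- A player of $\mathsf R_D$ is paid $\kappa_{j,i}a_i$. This equals $6k\kappa_{j,i}f(a)$ plus terms that do not involve her action.

Since $f$ is affine, (2) depends only on the marginal of each player's action. Consider the deviation that plays $\xi$ on $X$ and draws independently from her marginal elsewhere. At $s\in X$ it changes $\mathbb Ef(a)$ by $\xi\,\pi(a_i\neq\xi\mid s)/(3k)$, and at other states it changes nothing. Its gain is at most $2\varepsilon$, which proves the lemma. ∎

Call chain $j$ *covered* if $\mu(y_{j,d})\ge B^{-6}$ for all $0\le d\le D$. Coverage forces the key to the front of the chain.

**Lemma B.4.** *If chain $j$ is covered, then $p_j\ge1-1/(4B)$.*

*Proof.* Fix $i$, and let $e_d$ be the probability that player $i$ of $\mathsf R_d$ does not play $\kappa_{j,i}$ at $y_{j,d}$. If $\kappa_{j,i}w_i(y_{j,d})\ge1/(2B)$, then Lemma B.3 and (1) give

$$
e_d\le12kB^7\varepsilon\le B^{-2}.
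$$

The premise holds for $d=D$. For $d<D$ we have $\kappa_{j,i}w_i(y_{j,d})=(1-2e_{d+1})/B$, so the premise follows by backward induction. Thus $e_0\le B^{-2}$. A union bound over $i$ gives $1-p_j\le k/B^2\le1/(4B)$. ∎

The next lemma shows that the search makes an almost deterministic choice at each node that it visits often.

**Lemma B.5.** *Let $x$ be an internal node with $\mu(x)\ge1/8$ that owns $j_1,\dots,j_t$. Let $c^\star$ be the largest $c\in[t]$ with $p_{j_c}\ge1/(4B)$, or $0$ if there is none. Then:*

1. *$\mu(y_{j,0})\ge B^{-6}$ and $\mu(y_{j,1})\ge B^{-6}$ for every $j$ owned by $x$;*
2. *$p_{j_c}\ge1-1/(4B)$ for $1\le c\le c^\star$;*
3. *play moves from $x$ to child $c^\star$ with probability at least $1-2/B$.*

*Proof.* Since $f\ge1/6$, every owned $j$ has $\mu(y_{j,0})\ge1/(48B^2)$ and $\mu(y_{j,1})\ge1/(288B^3)$. This proves the first claim.

Let $1\le c\le c^\star$ and $d\ge2$. The check state of $j_{c^\star}$ sends to $y_{j_c,d}$ a mass of at least

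$$
\frac1{48B^2}\cdot\frac1{4B}\cdot\frac1{B^2}\ge B^{-6}.
$$

So chain $j_c$ is covered, and Lemma B.4 gives the second claim.

We now have $|p_{j_c}-\mathbf 1\{c\le c^\star\}|\le1/(4B)$ for all $c\in[t]$, and $t<B$. With the indicators in place of $p_{j_c}$, the sum defining $w_i(x)$ telescopes. Hence

$$
\big|2B^2w_i(x)-\kappa_{j_{c^\star},i}\big|\le\frac12,\qquad\text{so}\qquad \kappa_{j_{c^\star},i}\,w_i(x)\ge\frac1{4B^2}.
$$

By Lemma B.3, router $i$ fails to play $\kappa_{j_{c^\star},i}$ with probability at most $192kB^2\varepsilon$. The team therefore plays $\kappa_{j_{c^\star}}$ with probability at least $1-192k^2B^2\varepsilon\ge1-1/B$. This gives the third claim. ∎

*Proof of Proposition B.1.* The root has $\mu\ge1/6$. Starting there, follow the child $c^\star$ of Lemma B.5. By induction, each node on this path is reached from the root with probability at least $1-2L/B\ge3/4$. Each therefore has $\mu\ge1/8$, and the lemma applies along the whole path. Let $j^\star$ be the leaf at which the path ends.

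From the root, leaf $j^\star$ is reached with probability at least $3/4$. So $\kappa_{j^\star,i}w_i(g_u)\ge\frac34-\frac14=\frac12$. Apply Lemma B.3 with $X$ the set of all gates, and sum over $i$. For a uniformly random gate, this gives

$$
\Pr[b\ne\kappa_{j^\star}]\le12k^2\varepsilon .
$$

Suppose that $j^\star<J$. Solver $i$ has value $\frac{\Delta}{4k}\mathbb E\chi_i$. If she deviates to $\sigma_{u,j^\star+1,i}$ at every gate $g_u$, then $\chi_i=1$ whenever $b=\kappa_{j^\star}$. This deviation gains at most $2\varepsilon$, so under $\pi$,

$$
\mathbb E\chi_i\ge1-12k^2\varepsilon-\frac{8k\varepsilon}\Delta=1-12k^2\varepsilon-\frac1{4k}.
$$

By a union bound, puzzle $j^\star+1$ is open and solved with probability at least $\frac34-12(k+1)k^2\varepsilon\ge\frac12$. Hence $\mu(y_{j^\star+1,d})\ge1/(2B)$ for all $d\ge2$.

The owner of $j^\star+1$ is an ancestor of leaf $j^\star$, so it lies on the path. By Lemma B.5(1), chain $j^\star+1$ is covered. Lemma B.4 then gives $p_{j^\star+1}\ge1-1/(4B)$. But at that owner we have $j^\star+1=j_{c^\star+1}$, which contradicts the maximality of $c^\star$.

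Therefore $j^\star=J$. The owner of $J$ lies on the path and has $J=j_{c^\star}$ with $c^\star\ge1$. Lemma B.5(2) gives $p_J\ge3/4$. ∎

### B.4 The last key stays hidden

We may assume that the algorithm plays exactly $N$ episodes. Split them into $J$ phases of $M$ episodes each. For $j\in[J]$, define the *censored game* $\mathcal G_j$ by three changes.

- Every test of whether a team played $\kappa_{j'}$, with $j'\ge j$, is treated as failed.
- Solving puzzle $j$ does not lead into chain $j$. That probability goes to the sink.
- For $j'\ge j$, all signed rewards at leaf $j'$ and at $y_{j',D}$ are zero.

The game $\mathcal G_j$ depends only on $\kappa_0,\dots,\kappa_{j-1}$ and on the solutions of puzzles $1,\dots,j$. In the *censored run*, the algorithm faces $\mathcal G_j$ during phase $j$. We first show that the newest puzzle is very unlikely to be solved in this run.

**Lemma B.6.** *Fix $u,j\in[J]$ and $t\le n_0$. In the censored run, the probability that phase $j$ has a $t$-th visit to $g_u$, and that $z=\sigma_{u,j}$ at this visit, is at most $e^6(23/24)^k$.*

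*Proof.* Condition on all secrets except $\sigma:=\sigma_{u,j}$. Let $\mathbb E_0$ refer to the censored run in which puzzle $j$ at $g_u$ always has $\chi=0$. Under this law, the history through phase $j$ is independent of $\sigma$.

For $i\in[k]$ and $a\in[A]$, start with $\lambda_i(a)=1$. Multiply $\lambda_i(a)$ by $1\pm\Delta$ whenever a visit to $g_u$ in phase $j$ has puzzle $j$ open, $z_i=a$ and next state $o_{i,\pm}$. Given $\sigma$, the likelihood ratio of the history is $\prod_i\lambda_i(\sigma_i)$. The probability in the lemma therefore equals

$$
A^{-k}\,\mathbb E_0\Big[\mathbf 1\{\text{visit $t$ occurs}\}\prod_{i=1}^k\lambda_i(z_i)\Big], \tag{3}
$$

where $z$ is the play at visit $t$ and $\lambda$ is evaluated after $t-1$ visits.

Define

$$
\varphi(v):=\frac{v^2}{v+1/2}=v-\frac12+\frac1{4v+2},\qquad F_i:=\frac12+\frac A{24}+\sum_{a=1}^A\varphi(\lambda_i(a)).
$$

Then $F_i\ge\max_a\lambda_i(a)$ and $F_i\ge A/24$. Since $A\ge2$, the initial value is $F_i=\frac12+\frac A{24}+\frac{2A}3\le\frac{23A}{24}$. For $v\ge0$ and $\bar v:=v+\frac12$,

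$$
\frac{\varphi((1+\Delta)v)+\varphi((1-\Delta)v)}2-\varphi(v)=\frac{\Delta^2v^2}{4\bar v(\bar v^2-\Delta^2v^2)}\le\frac{\Delta^2}{2(1-\Delta^2)}\le\Delta^2 .
$$

Under $\mathbb E_0$, a visit changes at most one $F_i$. It does so with probability at most $1/4$, and the two signs are equally likely. So each visit multiplies the conditional expectation of $\prod_iF_i$ by at most $1+6\Delta^2/A$.

Keep the product constant once the phase has no further visits. Its expectation after $t-1\le A/\Delta^2$ visits is then at most $e^6(23A/24)^k$. Substituting into (3) proves the lemma. ∎

*Proof of Proposition B.2.* Call each of the following events *bad* if it occurs during some phase $j$ of the censored run.

- **(E1)** At a gate, internal node or check state, the team being tested plays $\kappa_{j'}$ for some $j'\ge j$.
- **(E2)** Play reaches $y_{j',D}$ for some $j'\ge j$.
- **(E3)** At some gate $g_u$, the solver team plays $\sigma_{u,j}$.

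A leaf $j'\ge j$ is unreachable in $\mathcal G_j$, because reaching it requires passing the test for $\kappa_{j'}$ at its owner. Hence, until a bad event occurs, the real and censored games have the same rewards and transition laws along the trajectory. We couple the two runs so that they coincide unless a bad event occurs. It remains to bound the three events in the censored run.

*Event (E1).* Through phase $j$, the history is independent of the secret coordinates of $\kappa_j,\dots,\kappa_J$. The prefix of a play determines the only key that it can equal. So each tested play is bad with probability at most $2^{-k/2}\le Z^{-34}$. There are at most $N(L+2)\le Z^3$ tested plays, so (E1) has probability at most $Z^{-31}$.

*Event (E2).* In $\mathcal G_j$, a chain $j'\ge j$ can be entered only at its check state. An episode reaches the end of such a chain with probability at most $B^{-D}\le Z^{-3}$. So (E2) has probability at most $1/Z$.

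*Event (E3).* A given gate is visited more than $n_0$ times in a given phase with probability at most

$$
\Big(\frac{eM}{n_0J}\Big)^{n_0}\le2^{-n_0}\le2^{-k}.
$$

Also $(23/24)^k\le Z^{-4}$. By Lemma B.6 and a union bound, (E3) has probability at most

$$
J^2\big(2^{-k}+n_0e^6Z^{-4}\big)\le Z^{-67}+e^6Z^{-2}.
$$

Finally, the output of the censored run is independent of the secret coordinates of $\kappa_J$. It gives probability at least $3/4$ to at most one sign vector at $y_{J,0}$. So it has $p_J\ge3/4$ with probability at most $Z^{-34}$. Since $Z\ge B^{10}$, these bounds sum to at most $2/Z$. ∎

## C Proofs of the guarantee for ESMD

We use the following guarantee for EXP3.P (Auer et al., 2002), as stated by Bubeck and Cesa-Bianchi (2012, Theorem 3.2). Tuned for $n$ rounds and confidence $\delta'$, it has regret at most $5.15\sqrt{nA\ln(A/\delta')}$ with probability at least $1-\delta'$, against any adaptively chosen gain vectors in $[0,1]^A$.

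### C.1 Proof of Theorem 4.1

**Number of episodes.** Let $K_h$ be the number of blocks started at step $h$. Each state has at most one block that is not discarded, and no block is discarded at step $H$. A discarded block at step $h$ causes more than $\gamma n$ visits to unsettled pairs at step $h+1$. There are at most $nK_{h+1}$ such visits. Thus

$$
K_H\le S,\qquad K_h\le S+K_{h+1}/\gamma .
$$

Since $\gamma\le1/2$, we get $K_h\le2S\gamma^{-(H-h)}$ and $\sum_hK_h\le4S\gamma^{-(H-1)}$. Every episode begins with a visit to the unsettled pair $(1,s_1)$. So there are at most $nK_1\le2nS\gamma^{-(H-1)}$ episodes.

**Concentration.** Consider a completed block at $(h,s)$. At its $t$-th visit, let $\nu_t$ be the product distribution played. Let $\overline V^t_{i,h+1}$ be the current values, and let $U_t$ be the current set of unsettled states at step $h+1$. All three are determined before the visit. Define

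$$
Q_i^t(a):=r_{i,h}(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\overline V^t_{i,h+1}(s').
$$

Let $\widehat V_i$ be player $i$'s average target, and let $\widehat\gamma$ be the fraction of exploratory visits. Put $\eta:=7H\sqrt{A\iota/n}\le\varepsilon/(6H)$. We claim that, for every player $i$,

$$
\max_{a_i}\frac1n\sum_t\mathbb E_{a_{-i}\sim\nu_{t,-i}}Q_i^t(a_i,a_{-i})\le\widehat V_i+\eta, \tag{4}
$$

$$
\frac1n\sum_t\mathbb E_{a\sim\nu_t}Q^t_i(a)\ge\widehat V_i-\eta,\qquad
\frac1n\sum_t\mathbb E_{a\sim\nu_t}P_h(U_t\mid s,a)\le\widehat\gamma+\frac\eta H. \tag{5}
$$

To see this, fix $i$. At each visit, first draw the other players' actions, and then draw one next state for each action of player $i$. The real next state is the one drawn for the action she plays. This defines a vector of targets in $[0,H]^A$ that is conditionally independent of her current action.

Inequality (4) follows from the EXP3.P guarantee with $\delta'=Ae^{-\iota}$, together with the Azuma–Hoeffding inequality for each coordinate of this vector. Both parts of (5) follow from the Azuma–Hoeffding inequality. Each application of that inequality fails with probability at most $e^{-\iota}$.

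A block therefore fails with probability at most $m(2A+2)e^{-\iota}\le3mAe^{-\iota}$. By the choice of $\iota$, (4) and (5) hold for all completed blocks with probability at least $1-\delta$. We work on this event.

**Backward induction.** Let $\pi$ be the output and put $\zeta:=2\eta+\gamma H$. We show that every pair $(h,s)$ that is eventually settled satisfies

$$
V^\dagger_{i,h}(s)\le\overline V_{i,h}(s)+(H-h+1)\eta,\qquad V^\pi_{i,h}(s)\ge\overline V_{i,h}(s)-(H-h+1)\zeta, \tag{6}
$$

where $\overline V$ denotes the final values. This is trivial at step $H+1$.

Assume (6) at step $h+1$, and consider the block that settled $(h,s)$. Settled values never change, and unsettled states at step $h+1$ carry the maximal value $H-h$. So for every visit $t$ and every state $s'$,

$$
V^\dagger_{i,h+1}(s')\le\overline V^t_{i,h+1}(s')+(H-h)\eta,
$$

$$
V^\pi_{i,h+1}(s')\ge\overline V^t_{i,h+1}(s')-(H-h)\zeta-H\,\mathbf 1\{s'\in U_t\}.
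$$

Now $\pi_h(\cdot\mid s)=\frac1n\sum_t\nu_t$, and its marginal on the other players is $\frac1n\sum_t\nu_{t,-i}$. Also $\overline V_{i,h}(s)=\widehat V_i$ and $\widehat\gamma\le\gamma$. The Bellman equation for $V^\dagger$, together with (4), gives the first part of (6). The Bellman equation for $V^\pi$, together with (5), gives the second part.

At $(1,s_1)$, (6) bounds every player's gain from deviating by $H(3\eta+\gamma H)\le\varepsilon$. ∎

### C.2 Proof of Corollary 4.2

Let $\theta:=H/100-1>0$. Take $A=2$ and $S=\lceil\varepsilon^{-\theta}\rceil$, and let $\varepsilon\to0$. Then $k=O(\log(1/\varepsilon))$ and $90\ln Z/\ln(1/\varepsilon)\to0.9H$. So Theorem 3.1 applies for all small $\varepsilon$, with $m=O(\log(1/\varepsilon))$. It gives $S^\alpha\le\varepsilon^{-\psi}\,\mathrm{polylog}(1/\varepsilon)$, and hence $\psi\ge\alpha\theta$. ∎
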